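\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{Dworkin's Threshold}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Can self-interest lead people who disagree about justice to equality? We answer this question in Baek, Choi and Kim's model of Dworkin's paradox, where a person's share of welfare is proportional to how well the actual distribution fulfills her ideal one. We allow any continuous law of fulfillment, common to all persons, that runs from zero for disjoint distributions to one for identical distributions and obeys a strict data-processing inequality. Egalitarianism is the only coarse correlated equilibrium in societies of every size if and only if one criterion holds: an egalitarian who sees all welfare divided equally within a fraction $p$ of the society must keep at least the fraction $p$ of her fulfillment. Under this criterion, an egalitarian receives more than an equal share in every society that is not wholly egalitarian. If the law is also concave in the actual distribution and ideals have bounded ratios, the game is dominance solvable. For powers of the Bhattacharyya affinity, the threshold is exactly the exponent $2$ of the original model. Above it, large societies have Bayesian Nash equilibria in which an arbitrarily small initial advantage delivers all welfare to an arbitrarily small fraction of the people.

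\section*{Introduction}

\subsection*{Background}

Equality is often defended as what people would choose if they did not know their own place in society~\cite{rawls}. It is harder to explain why people who do know their place should want it. Dworkin raised a particular obstacle for equality of welfare~\cite{dworkin}. People hold theories about how welfare ought to be distributed, and the defeat of one's theory is itself a loss of welfare. He doubted that equality of this kind could be approached when those theories conflict and are deeply felt.

Baek, Choi and Kim turned this circularity into a game~\cite{bck}. Each person holds an ideal distribution, and her share is proportional to the squared Bhattacharyya affinity between that ideal and the actual distribution. For two persons, they found that the egalitarian ideal is the minimax strategy and attracts iterated best replies. For $N$ persons, they showed that it is a strict Nash equilibrium. They inferred that there is no other strict equilibrium from societies in which all but one person agree. They then asked whether egalitarians can take over a divided society. Their numerical example showed that a best reply may be far from egalitarian, and to our knowledge the question has remained open. They also allowed that fulfillment might be another function of the affinity, but chose the square on dimensional grounds.

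Other games of division do not settle these questions. In the ordinary divide-the-dollar game, evolution can stop at an unequal mixture of greedy and modest types~\cite{skyrms}. Equal division can be enforced by redesigning the treatment of incompatible demands~\cite{brams,cetemen,rach}. In Dworkin's society there are no demands to penalize, and everything depends on how people feel about the outcome.

We determine which laws of fulfillment force equality. The answer is a single inequality, which gives an exact meaning to a theory being too deeply felt. When it holds, egalitarians beat the average against arbitrary opposition and take over. When it fails, large societies can sustain inequality. The law of~\cite{bck} satisfies it with equality at every point.

\subsection*{Model}

There are $N\ge2$ persons. Let $\Delta$ be the set of probability vectors on them. For $\bx\in\Delta$ and a set $S$ of persons, write $\bx(S)=\sum_{j\in S}x_j$. Let $\bu$ be the uniform distribution, and let $\bu_S$ be uniform on $S$. Person $i$ holds an \emph{ideal} $\bv_i\in\Delta$, and she is an \emph{egalitarian} if $\bv_i=\bu$.

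A person with ideal $\bv$ who sees the distribution $\br$ has fulfillment $F(\bv,\br)\in[0,1]$. The \emph{law of fulfillment} $F$ is the same for everyone. It is defined and continuous in every dimension, and satisfies two postulates.

\begin{itemize}
\item P1: Range. $F(\bv,\br)=1$ if and only if $\bv=\br$, and $F(\bv,\br)=0$ if and only if the supports of $\bv$ and $\br$ are disjoint.
\item P2: Data processing. For every column-stochastic matrix $Q$, square or not,
\[ F(Q\bv,Q\br)\ge F(\bv,\br). \]
The inequality is strict if some row of $Q$ is positive in two columns $j,k$ with $v_jr_k\ne v_kr_j$.
\end{itemize}

The second postulate says that blurring who receives what makes the outcome look closer to the ideal. By the Cauchy--Schwarz inequality, both hold for the Bhattacharyya affinity
\[ \rho(\bv,\br)=\sum_j\sqrt{v_jr_j}. \]
They therefore hold for $\varphi(\rho)$ whenever $\varphi$ is an increasing homeomorphism of $[0,1]$. By H\"older's inequality, they also hold for $\sum_jv_j^\alpha r_j^{1-\alpha}$ with $0<\alpha<1$.

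As in~\cite{bck}, the distribution is announced repeatedly and everyone reacts to it. Starting from $\br^0\in\Delta$, set
\begin{equation}
f_i^t=F(\bv_i,\br^{t-1}),\qquad Z^t=\sum_jf_j^t,\qquad r_i^t=f_i^t/Z^t .
\label{eq:dyn}
\end{equation}
If $Z^t=0$, put $\br^t=\bu$; this case never arises below. The process need not converge for a general law, so we take the payoff to be the long-run share
\[ \pi_i=\liminf_{\tau\to\infty}\frac1\tau\sum_{t=1}^{\tau}r_i^t . \]
Thus $\sum_i\pi_i\le1$. For $F=\rho^2$, Eq.~(\ref{eq:dyn}) is the power iteration of the matrix $(\sqrt{v_{ij}})$ on the square roots of the shares. When that matrix is primitive, the payoffs are the stable distribution of~\cite{bck}.

Each person chooses her ideal to maximize her expected payoff. A \emph{coarse correlated equilibrium}~\cite{moulin} is a joint probability law of $(\br^0,\bv_1,\dots,\bv_N)$ under which nobody gains in expectation by replacing her ideal with a fixed one. This includes pure and mixed Nash equilibria and correlated equilibria. It also includes the outcomes of Bayesian Nash equilibria under any common-prior information about $\br^0$, because a person can always ignore her information.

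Define
\[ \chi(a,b)=F\big((a,1-a),(b,1-b)\big),\qquad \psi(p)=\chi(p,1). \]
By P2, merging persons into blocks cannot lower $F$. In particular,
\begin{equation}
F(\bv,\br)\le\chi\big(\bv(S),\br(S)\big).
\label{eq:merge}
\end{equation}
If $\bv$ and $\br$ are proportional within each block, another stochastic matrix undoes the merging, so $F$ is unchanged. Hence $F(\bu,\bu_S)=\psi(|S|/N)$. In words, $\psi(p)$ is the fulfillment of an egalitarian when a fraction $p$ of the society shares everything. The function $\psi$ is non-decreasing, by P2 applied to matrices that move mass from the second entry to the first.

\section*{Results}

\subsection*{The threshold}

The criterion is
\begin{equation}
\psi(p)\ge p\quad\text{for all }p\in[0,1].
\tag{C}\label{eq:C}
\end{equation}

\begin{theorem}\label{thm:main}
Let $F$ be a continuous law satisfying P1 and P2.
\begin{enumerate}
\item[(i)] Suppose that \eqref{eq:C} holds. For every $N$, every $\br^0$ and every profile of ideals, an egalitarian receives at least $1/N$. She receives strictly more unless everyone is an egalitarian. The egalitarian profile is a strict Nash equilibrium, and it has probability one in every coarse correlated equilibrium.
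\item[(ii)] Suppose that $\psi(p)<p$ for some $p$, and let $\varepsilon>0$. For all sufficiently large $N$, there is a coarse correlated equilibrium with $\br^0=\bu$ in which $\lfloor pN\rfloor$ persons hold at least $1-\varepsilon$ of the welfare at every time $t\ge1$. A person who deviates to any fixed ideal, including $\bu$, expects at most $(\psi(p)/p+\varepsilon)/N$.
\end{enumerate}
Consequently, egalitarianism is the only coarse correlated equilibrium for every $N$ if and only if \eqref{eq:C} holds.
\end{theorem}

For $F=\varphi(\rho)$ we have $\psi(p)=\varphi(\sqrt p)$, so \eqref{eq:C} becomes
\[ \varphi(x)\ge x^2\quad\text{for all }x\in[0,1]. \]
Among these laws, the one chosen in~\cite{bck} is thus the pointwise smallest that forces equality. For $F=\rho^\gamma$, where a larger $\gamma>0$ means that disappointment is felt more deeply, the criterion is $\gamma\le2$.

\subsection*{Egalitarianism as a guarantee}

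We first prove part (i). The following inequality and its proof are due to Gour and Tomamichel~\cite[Theorem 5]{gour}. We add the strict case supplied by P2.

\begin{lemma}\label{lem:gt}
Let $a=\min\{v_j/r_j:r_j>0\}$. Then $F(\bv,\br)\ge\psi(a)$. The inequality is strict if $v_j>ar_j$ for some $j$ with $r_j>0$.
\end{lemma}

\begin{proof}
If $a=1$, then $\bv=\br$. Otherwise, let $Q$ have the two columns $\br$ and $(\bv-a\br)/(1-a)$. It sends $(a,1-a)$ to $\bv$ and $(1,0)$ to $\br$, so P2 applies. In the stated case, row $j$ is positive in both columns.
\end{proof}

Put $p(\br)=1/(N\max_jr_j)$. The lemma and \eqref{eq:C} give
\begin{equation}
F(\bu,\br)\ge p(\br)\ge1/N .
\label{eq:lower}
\end{equation}
Let person $e$ be an egalitarian. Consider one step of Eq.~(\ref{eq:dyn}) from an arbitrary $\bz\in\Delta$, and write
\[ f_j=F(\bv_j,\bz),\qquad Z=\sum_jf_j,\qquad r_j=f_j/Z,\qquad x=Nr_e . \]
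We claim that either $e$ receives at least an equal share, or the distribution has moved toward her ideal. To make this quantitative, define
\begin{equation}
J=x-1+\ln\frac{F(\bu,\br)}{F(\bu,\bz)} .
\label{eq:J}
\end{equation}
By Eq.~(\ref{eq:lower}), $J$ is jointly continuous in $\bz$ and the other persons' ideals. Since $p(\br)=Z/(N\max_jf_j)$, we have $F(\bu,\bz)=x\,p(\br)\max_jf_j$. Therefore
\begin{equation}
J=(x-1-\ln x)+\ln\frac{F(\bu,\br)}{p(\br)}+\ln\frac1{\max_jf_j},
\label{eq:three}
\end{equation}
and all three terms are non-negative.

Suppose that $J=0$. Then $r_e=1/N$, $F(\bu,\br)=p(\br)$ and $\max_jf_j=1$. If $\br\ne\bu$, then $p(\br)<1$ and $u_e>p(\br)r_e$. The strict case of Lemma~\ref{lem:gt} would then give $F(\bu,\br)>p(\br)$. Hence $\br=\bu$, and all the $f_j$ equal $1$. By P1, every ideal equals $\bz$, and so every ideal equals $\bv_e=\bu$.

It follows that $J_e=\min_{\bz}J$ is a continuous, non-negative function of the other persons' ideals. It is positive unless they are all egalitarians. Now sum Eq.~(\ref{eq:J}) along the process. The logarithms telescope, and Eq.~(\ref{eq:lower}) bounds what remains:
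\[ \sum_{t=1}^{\tau}(Nr_e^t-1)\ge\tau J_e-\ln N . \]
Whether or not the process converges, we obtain
\begin{equation}
\pi_e\ge\frac{1+J_e}{N}.
\label{eq:guarantee}
\end{equation}

This is the guarantee. Since the payoffs sum to at most one, the non-egalitarians in any mixed society together receive less than their proportion of the population. In particular, a single deviator from the egalitarian profile receives less than $1/N$, so that profile is a strict Nash equilibrium.

Finally, in a coarse correlated equilibrium each person could switch to $\bu$. Summing Eq.~(\ref{eq:guarantee}) over these deviations gives
\[ 1\ge\sum_i\E\pi_i\ge1+\frac1N\sum_i\E J_i . \]
Thus every $J_i$ vanishes almost surely. As $N\ge2$, everyone is an egalitarian almost surely. This proves part (i). \qed

\subsection*{Takeover by egalitarians}

Equation~(\ref{eq:guarantee}) answers the takeover question of~\cite{bck} for every law satisfying \eqref{eq:C}, under both evolution and learning.

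For evolution, take an infinite population with finitely many distinct types. A type prescribes an ideal for each of the $N$ positions in a society, and type $0$ prescribes $\bu$ in all of them. Societies are formed by independent draws and start from $\br^0=\bu$. The frequencies follow the replicator equation $\dot x_s=x_s(\Pi_s-\bar\Pi)$, where $\Pi_s$ is the expected payoff of type $s$ and $\bar\Pi\le1/N$ is the population mean.

Some position receives a non-egalitarian ideal with probability at least $(1-x_0)/N$. A given individual of type $0$ occupies a different position with probability at least $1/2$. Since only finitely many profiles occur, Eq.~(\ref{eq:guarantee}) gives a constant $c>0$ such that
\[ \dot x_0\ge c\,x_0(1-x_0). \]
Egalitarians therefore take over monotonically from any positive initial frequency.

For learning, let the game be played repeatedly. Suppose that each person's average regret for not having always held $\bu$ has upper limit at most zero. By Eq.~(\ref{eq:guarantee}), the regrets in each play sum to at least $\sum_iJ_i/N$. This is a continuous function on a compact set, and it is positive away from the egalitarian profile. Hence the time average of $\max_i\|\bv_i-\bu\|$ tends to zero.

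\subsection*{Inequality beyond the threshold}

We now prove part (ii). Let $\psi(p)<p$, so that $0<p<1$. Draw a uniformly random set $S$ of $n=\lfloor pN\rfloor$ persons. Its members hold the ideal $\bu_S$, and each outsider wants all the welfare for herself. Start from $\br^0=\bu$.

Allow one person $i$ to hold an arbitrary ideal $\bv$, which may be the prescribed one, and put $S'=S\setminus\{i\}$. Throughout this subsection, $o(1)$ refers to $N\to\infty$ and is uniform in $t$, $S$ and $\bv$.

Let $c=p\chi(1,p)/2>0$. We show by induction that, for large $N$ and all $t\ge1$,
\begin{equation}
\max_jr_j^{t-1}\le\frac1{cN},\qquad Z^t\ge cN .
\label{eq:ind}
\end{equation}
This holds for $t=1$, because $Z^1\ge(n-1)\chi(1,n/N)$. Assume it for $t$. By Eq.~(\ref{eq:merge}) and $\chi(1,0)=0$, each outsider $j\ne i$ has $f_j^t\le\chi(1,r_j^{t-1})=o(1)$. Hence
\begin{equation}
\br^t(S')=1-o(1),\qquad\max_jr_j^t\le\frac1{cN}.
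\label{eq:elite}
\end{equation}
The vectors $\bu_S$ and $\br^t$ are proportional within each of the three blocks $S'$, $S\setminus S'$ and the complement of $S$. After merging these blocks, both are within $o(1)$ of $(1,0,0)$. By continuity of $F$ in dimension three, the members of $S'$ have fulfillment $1-o(1)$ at time $t+1$. The outsiders other than $i$ again have fulfillment $o(1)$. Thus
\begin{equation}
Z^{t+1}=(1+o(1))\,pN,
\label{eq:Z}
\end{equation}
which completes the induction.

If $i$ follows the prescription, she belongs to $S$ with probability $n/N$, and then receives $(1+o(1))/(pN)$. Her expected payoff is at least $(1-o(1))/N$.

Suppose instead that she holds a fixed $\bv$. Let $H=\{j:v_j>N^{-1/2}\}$ and $A=S\setminus H$. Since $|H|\le\sqrt N$, Eq.~(\ref{eq:elite}) gives $\br^t(A)=1-o(1)$. The events $j\in S$ are negatively correlated, so
\[ \E\,\bv(A)\le p,\qquad \operatorname{Var}\bv(A)\le\sum_{j\notin H}v_j^2\le N^{-1/2}. \]
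By Chebyshev's inequality, $\bv(A)\le p+N^{-1/8}$ with probability at least $1-N^{-1/4}$. On this event, uniform continuity of $\chi$ and monotonicity of $\psi$ give
\[ f_i^{t+1}\le\chi\big(\bv(A),\br^t(A)\big)\le\psi(p)+o(1)\qquad(t\ge1). \]
Off this event, we use $f_i^{t+1}\le1$. By Eq.~(\ref{eq:Z}), her expected payoff is at most $(\psi(p)/p+o(1))/N$. Since $\psi(p)/p<1$, every fixed deviation loses when $N$ is large. This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection*{Factional society}

In the equilibrium just constructed, a person decides whether to deviate before learning her role. For powers of the affinity, inequality survives even when she knows her role and chooses the best ideal for it.

\begin{theorem}\label{thm:faction}
Let $F=\rho^\gamma$ with $\gamma>2$. Fix an integer $m\ge3$ and $\theta\in(0,1]$. Divide $N=mn$ persons uniformly at random into $m$ factions of size $n$. Choose one faction $T$ uniformly, and let
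\[ \br^0=(1-\theta)\bu+\theta\bu_T . \]
Before choosing her ideal, each person learns only who belongs to her own faction. For all sufficiently large $n$, it is a Bayesian Nash equilibrium for each person to favor equal division within her own faction. This ideal is her unique best reply, and $\br^t\to\bu_T$.
\end{theorem}

The proof is given in the Appendix. The winning fraction $1/m$ and the initial advantage $\theta$ may both be arbitrarily small. For $\gamma\le2$, Theorem~\ref{thm:main} rules out non-egalitarian equilibria under every common-prior information structure. The exponent $2$ is therefore also the exact threshold for Bayesian Nash equilibrium.

\subsection*{Transient behavior}

We return to the observation in~\cite{bck} that a best reply may be far from egalitarian. For concave laws satisfying \eqref{eq:C}, such excursions must die out. Call $\max_jx_j/\min_jx_j$ the \emph{ratio} of a positive distribution $\bx$, and let $B_K$ be the set of distributions with ratio at most $K$.

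\begin{theorem}\label{thm:dom}
Let $F$ be a continuous law satisfying P1, P2 and \eqref{eq:C}, and let $F(\bv,\br)$ be concave in $\br$. Restrict ideals to $B_K$, where $1\le K<\infty$. There is a non-increasing sequence $K=K_0,K_1,\ldots$ tending to $1$ with the following property. When the others' ideals range over $B_{K_\ell}$, every ideal outside $B_{K_{\ell+1}}$ is strictly dominated by one inside it.

For $F=\rho^\gamma$ with $0<\gamma\le2$, these hypotheses hold and, for every $N$,
\begin{equation}
\frac{\sqrt{K_\ell}-1}{\sqrt{K_\ell}+1}\le\left(\frac{\sqrt K-1}{\sqrt K+1}\right)^{2^\ell}.
\label{eq:newton}
\end{equation}
\end{theorem}

Thus only $\bu$ survives iterated elimination of strictly dominated ideals. As is usual in dominance solvable games~\cite{milgrom}, best replies then converge. Let people revise in any order, and call a period in which everyone revises at least once a round. By induction, all ideals lie in $B_{K_\ell}$ after $\ell$ rounds.

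A change of ideal alters the very distribution by which it is judged. The next lemma shows that this feedback cannot reverse a gain. Its first assertion is a case of Krause's concave Perron theorem~\cite{krause}. The second is related to the row replacements used to increase a spectral radius~\cite{protasov}.

\begin{lemma}\label{lem:gain}
Let $F$ be concave in $\br$, and let all ideals be positive. Then Eq.~(\ref{eq:dyn}) converges to a unique fixed point $\br$. If person $i$ switches to a positive ideal $\bv_i'$ with $F(\bv_i',\br)>F(\bv_i,\br)$, her share at the new fixed point is strictly larger.
\end{lemma}

\begin{proof}
Let $c>0$ be the minimum of $F(\bv,\bq)$ over $\bq\in\Delta$ and the finitely many ideals $\bv$ in question. For distinct positive distributions $\br,\br'$, let $a<1<A$ be the least and greatest of the numbers $r_j'/r_j$. We can write $\br'=a\br+(1-a)\bq$ and $\br=\br'/A+(1-1/A)\bq'$ with $\bq,\bq'\in\Delta$. Concavity and $F\le1$ give
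\begin{equation}
a+(1-a)c\le\frac{F(\bv,\br')}{F(\bv,\br)}\le A-(A-1)c .
\label{eq:contract}
\end{equation}
One step of the process therefore multiplies $A/a-1$ by at most $1-c$. This proves convergence and uniqueness.

Now let $\br,\br'$ be the fixed points before and after the switch, with total fulfillments $Z,Z'$. They are distinct, since at $\br$ only the fulfillment of $i$ has changed. Put $\bv_j'=\bv_j$ for $j\ne i$. At an index $j$ attaining $a$, Eq.~(\ref{eq:contract}) gives
\[ Z'r_j=F(\bv_j',\br')/a>F(\bv_j',\br)\ge Zr_j, \]
so $Z'>Z$. At an index $j$ attaining $A$, it gives $Z'r_j<F(\bv_j',\br)$. If $j\ne i$, this says $Z'<Z$. Hence $j=i$, and $r_i'=Ar_i>r_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
We first show that outcomes are more equal than the most extreme ideal. Let all ideals lie in $B_K$, and suppose that the fixed point $\br$ has ratio $L>1$. The poorest person, with ideal $\bv$, has $F(\bv,\br)\le1/L$, so $\bv\ne\br$. Let $a<1<A$ be the least and greatest of the numbers $v_j/r_j$. Then $A/a\le KL$.

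Lemma~\ref{lem:gt} and \eqref{eq:C} give $F(\bv,\br)\ge a$. Writing $\br=\bv/A+(1-1/A)\bq$, concavity and P1 give $F(\bv,\br)>1/A$. Therefore
\[ \frac1{L^2}\ge F(\bv,\br)^2>\frac aA\ge\frac1{KL}, \]
and $L<K$.

Let $K_{\ell+1}$ be the largest ratio of a fixed point generated by ideals in $B_{K_\ell}$. It is attained by compactness, and the sequence is non-increasing with some limit $K_\infty$. A convergent subsequence of maximizers yields ideals in $B_{K_\infty}$ whose fixed point has ratio $K_\infty$. By the preceding inequality, $K_\infty=1$.

Next, for $L\ge1$ and a positive $\bv\notin B_L$, we construct $\bv'\in B_L$ such that
\begin{equation}
F(\bv',\br)>F(\bv,\br)\quad\text{for every }\br\in B_L .
\label{eq:clip}
\end{equation}
Set $v_j'=\min\{\max\{v_j,b\},Lb\}$. The entries sum to less than one at $b=\min_jv_j$ and to more than one at $b=\max_jv_j/L$. Choose $b$ so that they sum to one.

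We pass from $\bv$ to $\bv'$ by finitely many transfers. Each moves mass from an entry $j$ above $Lb$ to an entry $k$ below $b$, until one of them reaches its target. For the current vector $\bx$, we have $x_j/x_k>L\ge r_j/r_k$ before the transfer, and the quotient is still at least $L$ afterward. Let $P$ be the stochastic matrix that pools entries $j,k$ and splits the pool in the proportion $r_j:r_k$. The new vector is then $Q\bx$, where $Q=(1-s)I+sP$ for some $s\in(0,1]$. Since $Q\br=\br$, the strict part of P2 shows that each transfer raises $F(\cdot,\br)$. This proves Eq.~(\ref{eq:clip}).

Now let $\bv\in B_{K_h}\setminus B_{K_{h+1}}$ with $h\le\ell$, and let the other ideals lie in $B_{K_\ell}$. The fixed point lies in $B_{K_{h+1}}$. By Eq.~(\ref{eq:clip}) with $L=K_{h+1}$ and Lemma~\ref{lem:gain}, the ideal $\bv'$ earns strictly more than $\bv$. It does not depend on the other ideals. Repeating the construction gives a dominating ideal in $B_{K_{\ell+1}}$.

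Finally, let $F=\rho^\gamma$ with $\gamma\le2$. The function $\rho^2=\sum_{j,k}\sqrt{v_jv_k}\sqrt{r_jr_k}$ is concave in $\br$, and so is its power $F$. For $\bv,\br\in B_K$, the numbers $\sqrt{v_j/r_j}$ lie in an interval $[\alpha,\alpha']$ with $\alpha'/\alpha\le K$. Expanding
\[ \sum_j(\sqrt{v_j}-\alpha\sqrt{r_j})(\alpha'\sqrt{r_j}-\sqrt{v_j})\ge0 \]
gives $(\alpha+\alpha')\rho\ge1+\alpha\alpha'\ge2\sqrt{\alpha\alpha'}$, which is Cassels' inequality. Hence $F\ge\rho^2\ge4K/(1+K)^2$. Applying this with $K_\ell$ in place of $K$, we obtain
\[ \sqrt{K_{\ell+1}}\le\frac12\left(\sqrt{K_\ell}+\frac1{\sqrt{K_\ell}}\right). \]
The map $x\mapsto(x+1/x)/2$ squares the increasing function $(x-1)/(x+1)$, which proves Eq.~(\ref{eq:newton}).
\end{proof}

\section*{Discussion}

Dworkin's doubt concerned theories of justice that are both diverse and deeply felt. In this model, the two features play different roles. Under \eqref{eq:C}, no amount of diversity or coordination can push an egalitarian below an equal share. Depth of feeling is what matters. If concentration of welfare costs an egalitarian a larger fraction of her fulfillment than the fraction of people it excludes, she falls below the average and her ideal can cease to pay. The conclusion of Baek, Choi and Kim thus holds in a much stronger form than they stated, but their law lies exactly at the boundary.

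The results have limits. We retain the assumptions that people actually hold the ideals they choose and that fulfillment is measured on a common scale. Necessity of \eqref{eq:C} concerns large societies. For a general law it is proved for coarse correlated equilibrium, and we have extended it to Bayesian Nash equilibrium only for powers of $\rho$. We have not decided whether ordinary Nash equilibria starting from exact equality can be unequal beyond the threshold.

\section*{Appendix: proof of the factional equilibrium}

We prove Theorem~\ref{thm:faction}. Put $\beta=\gamma/2>1$. Let person $i$ belong to faction $G$ and hold an arbitrary ideal $\bv$, while everyone else follows the prescription. Let $\lambda=1-\bv(G)$ be the weight she gives to outsiders. Given her information, $T=G$ with probability $1/m$. Otherwise, $T$ is a uniformly random set of $n$ persons outside $G$. Hence
\begin{equation}
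N\,\E\pi_i=\E[n\pi_i\mid T=G]+(m-1)\,\E[n\pi_i\mid T\ne G].
\label{eq:split}
\end{equation}
Below, $o(1)$ and $O(\cdot)$ refer to $n\to\infty$ with $m,\gamma,\theta$ fixed. They are uniform in $\bv$, the partition and time.

\emph{Person $i$ cannot change the winner.} Let $y(t)=r_i^t$, and let $M_k(t)$ be the total welfare of faction $k$. Within each faction, all members other than $i$ have equal shares.

If $y(t)\le1/2$, the members other than $i$ of some faction hold at least $1/(2m)$ in total. Their squared affinity is at least $1/(4m)$, so $Z^{t+1}\ge(n-1)(4m)^{-\beta}$. Since $y(0)\le1/n$, induction gives $y(t)=O(1/n)$ for all $t$.

A member of faction $k\ne G$ has fulfillment $M_k^\beta$. A member of $G$ other than $i$ has fulfillment between $[(n-1)(M_G-y)/n]^\beta$ and $M_G^\beta$. Therefore
\[ M_k(t+1)=\frac{M_k(t)^\beta}{\sum_lM_l(t)^\beta}+o(1). \]
Without the error term, each step raises the quotients $M_k/M_T$ to the power $\beta$. For $k\ne T$ they start below one, and so they tend to zero.

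Fix $\delta\in(0,1)$ with $(1-\delta)^\beta>1/2$ and $4\delta^{\beta-1}\le1$, and put
\[ \mu(t)=1-\br^t(T\setminus\{i\}). \]
By continuity, there is a time $t_0$, independent of $n$ and $\bv$, such that $\mu(t_0)\le\delta$ for large $n$. Whenever $\mu(t)\le\delta$, the members of $T\setminus\{i\}$ next have fulfillment at least $[(n-1)(1-\mu(t))/n]^\beta\ge1/2$. Thus
\begin{equation}
Z^{t+1}\ge(1-o(1))\,n\,(1-\mu(t))^\beta\ge n/2 .
\label{eq:Zlow}
\end{equation}
It follows that $y(t+1)\le2/n$ and
\begin{equation}
\mu(t+1)\le2\mu(t)^\beta+y(t+1)\le\tfrac12\mu(t)+y(t+1)\le\delta .
\label{eq:mu}
\end{equation}
These bounds therefore hold for all $t\ge t_0$.

\emph{Her gain when another faction wins.} Let $T\ne G$. Put $b=\rho(\bv,\bu_T)$ and $Y=\limsup_ty(t)\le2/n$. By Eq.~(\ref{eq:mu}), $\limsup_t\mu(t)\le2Y$. Each member of $T$ holds at most $1/n$, so Cauchy--Schwarz on the complement of $T$ gives $\rho(\bv,\br^t)\le b+\sqrt{\mu(t)}$. With Eq.~(\ref{eq:Zlow}), this yields
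\[ nY\le(1+o(1))\big(b+\sqrt{2Y}\big)^\gamma . \]
Put $\zeta=(nY)^{1/\gamma}\le2^{1/\gamma}$. Then $\sqrt{2Y}=\sqrt{2/n}\,\zeta^\beta\le2\zeta/\sqrt n$. Hence $\zeta\le(1+o(1))b$, and
\[ n\pi_i\le nY\le(1+o(1))\,b^\gamma . \]

If $\lambda=0$, then $b=0$. Otherwise, consider
\[ X=\frac b{\sqrt\lambda}=\sum_{j\in T}\sqrt{\frac{v_j}{n\lambda}}\in[0,1]. \]
Each person outside $G$ belongs to $T$ with probability $1/(m-1)$. Cauchy--Schwarz gives $\E X\le(m-1)^{-1/2}$, and negative correlation gives $\operatorname{Var}X\le1/n$. Since $x^\gamma$ is $\gamma$-Lipschitz on $[0,1]$, we have $\E X^\gamma\le(m-1)^{-\beta}+\gamma/\sqrt n$. In both cases,
\begin{equation}
(m-1)\,\E[n\pi_i\mid T\ne G]\le\big((m-1)^{1-\beta}+o(1)\big)\lambda^\beta .
\label{eq:gain}
\end{equation}

\emph{Her loss when her own faction wins.} Let $T=G$. For $t\ge t_0$,
\[ 1-M_G(t+1)\le2(1-M_G(t))^\beta\le\tfrac12(1-M_G(t)), \]
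so the welfare outside $G$ tends to zero. Let $\sigma(t)$ be the square root of her share divided by the square root of another member's share. For $t>t_0$ we have $\sigma(t)^2\le2$, and
\[ \sigma(t+1)=\left[\frac{\rho(\bv,\br^t)}{\rho(\bu_G,\br^t)}\right]^\beta . \]
As $t\to\infty$, the difference between the right-hand side and $\Gamma(\sigma(t))$ tends to zero, where
\[ \Gamma(\sigma)=\left[\frac{\sqrt n\,(\sqrt{v_i}\,\sigma+W)}{\sigma+n-1}\right]^\beta,\qquad W=\sum_{j\in G\setminus\{i\}}\sqrt{v_j}\le\sqrt{n-1}. \]
On $[0,2]$, the bracket is at most $1+o(1)$, and its derivative is at most $\sqrt n/(n-1)$ in absolute value. For large $n$, the map $\Gamma$ is thus a contraction of $[0,2]$ into itself. Hence $\sigma(t)$ converges to its fixed point $\sigma$, and $\br^t$ converges to a distribution $\br^*$ supported on $G$.

Put $d=1-\sigma^2\in[-1,1]$. We have $\rho(\bv,\br^*)^2\le1-\lambda$ and
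\[ \rho(\bu_G,\br^*)^2=1-\frac{(n-1)(\sigma-1)^2}{n(\sigma^2+n-1)}\ge1-\frac{|d|}n . \]
The fixed-point equation now gives
\[ 1-d\le(1-\lambda)^\beta\left(1-\frac{|d|}n\right)^{-\beta}\le1-\lambda+\frac{C|d|}n, \]
where $C$ depends only on $\beta$. For $n>C$, this forces $d\ge\lambda/(1+C/n)\ge0$. Consequently,
\begin{equation}
n\pi_i=\frac{n(1-d)}{n-d}\le1-\frac{n-1}n\,d\le1-(1-o(1))\lambda .
\label{eq:loss}
\end{equation}
If $d=0$, then $\br^*=\bu_G$ and $F(\bv,\bu_G)=1$, so $\bv=\bu_G$.

\emph{Comparison.} Equations~(\ref{eq:split}), (\ref{eq:gain}) and (\ref{eq:loss}), together with $\lambda^\beta\le\lambda$, give
\[ N\,\E\pi_i\le1-\big(1-(m-1)^{1-\beta}-o(1)\big)\lambda . \]
Since $m\ge3$ and $\beta>1$, the coefficient of $\lambda$ is positive for large $n$. Every ideal with $\lambda>0$ therefore earns less than $1/N$. If $\lambda=0$ but $\bv\ne\bu_G$, the gain is zero and $d>0$, so the same conclusion holds.

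The ideal $\bu_G$ gives $\sigma=1$ and earns exactly $1/N$. It is therefore the unique best reply. Applying the case $T=G$ to a member of $T$ who follows the prescription shows that $\br^t\to\bu_T$. \qed

\end{document}
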